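# Sharp Learning Guarantees for Regularized Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting is commonly run with regression trees that have at most $n$ internal nodes and leaf values of $q$-norm at most $\lambda$. For $m$ points in $\mathbb R^d$, the margin guarantee of Cortes, Mohri and Storcheus charges such a tree a complexity of order $\lambda\sqrt{n\log d\,\log m/m}$, for every $q$. We determine the worst-case Rademacher complexity of these trees up to absolute constants, for all $n,d,m$ and $q$. It has a phase transition at $q=2$. For $n\ge d$, the factor $n\log d\,\log m$ becomes $d$ for fixed $q<2$, $d\log(e+\log n/\log 2d)$ for $q=2$, and $n^{1-2/q}d^{2/q}$ for fixed finite $q>2$. We then prove a margin bound for ensembles that mix trees of all sizes and norms, and show that its coefficient has the optimal order for every fixed $q$ and all $d\ge2$. For $q=2$ this bound is smaller than the one given by the Rademacher complexity: in fixed dimension the optimal coefficient grows as $\log\log\log n$, and not as $\log\log n$.

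## 1 Introduction

Gradient Boosting [Friedman, 2001] builds a predictor as a weighted sum of regression trees. Implementations such as XGBoost [Chen and Guestrin, 2016] control both the size of each tree and a norm of its leaf values, most often the Euclidean norm. Cortes et al. [2019] gave a learning guarantee for this practice. They bounded the Rademacher complexity of the constrained trees and inserted the result into the ensemble margin bound of Cortes et al. [2014].

Their bound does not depend on which norm is constrained, and its square is linear in the number $n$ of nodes. Later work does not change this for the Euclidean norm. Classification trees have VC-dimension $O(n\log(nd))$ [Leboeuf et al., 2020], and the recent margin bounds for voting classifiers [Høgsgaard and Larsen, 2025, Larsen and Schalburg, 2025, Høgsgaard, 2026] depend on the VC-dimension or the log-cardinality of the base class. More is known for the $1$-norm, where an ensemble is a convex combination of signed boxes. Ki and Guntuboyina [2026] give regression rates in that case, and da Cunha et al. [2026] bound the number of points that votes of boxes can shatter with a margin. But reducing the $2$-norm to the $1$-norm again costs a factor $n$ in the squared complexity.

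The one-dimensional case suggests that much more is true. There the problem is dual to that of the $p$-variation of a random walk, whose square variation exceeds its variance by only an iterated logarithm [Taylor, 1972, Qian, 1998, Lewko and Lewko, 2015]. In higher dimension, one must handle arbitrary point sets, adaptively chosen partitions into boxes, and the dependence on $d$.

We solve this problem and draw its consequences for boosting. Theorem 1 gives the exact order of the Rademacher complexity. Theorem 2 is a new margin bound, and Theorem 3 shows that its coefficient is optimal. With the Euclidean norm, trees of any size polynomial in $d$ cost only $O(\lambda\sqrt{d/m})$, the same order as a single box.

Section 2 describes the setting and the earlier guarantee. Section 3 states our results, and Section 4 gives the boosting objective that they support. All proofs are in the Appendix.

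## 2 Regularized Gradient Boosting

### 2.1 Regularized Regression Trees

Each internal node of a tree on $\mathbb R^d$ tests whether one coordinate $[x]_j$ is at most a threshold. We identify a leaf $l$ with the box of inputs that reach it. The tree computes $h=\sum_l w_l1_l$. For $n\ge1$, $\lambda>0$ and $q\in[1,\infty]$, the family $\mathcal H_{n,\lambda,q}$ consists of the trees with at most $n$ internal nodes and $\|\mathbf w\|_q\le\lambda$.

For a sample $S$ with inputs $x_1,\dots,x_m$, not necessarily distinct, and independent uniform signs $\sigma_i$, write
$$\langle\sigma,h\rangle=\sum_{i=1}^m\sigma_ih(x_i),\qquad \widehat{\mathfrak R}_S(\mathcal H)=\frac1m\,\mathbb E\sup_{h\in\mathcal H}\langle\sigma,h\rangle .$$
When $S$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$, let $R(f)=\Pr[yf(x)\le0]$, and let $\widehat R_{S,\rho}(f)$ be the fraction of examples with $yf(x)\le\rho$. Suprema are assumed measurable. Logarithms are natural. The constant $C$ and the constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ are absolute.

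### 2.2 The Earlier Guarantee

Cortes et al. [2019, Theorem 1] state that $\widehat{\mathfrak R}_S(\mathcal H_{n,\lambda,q})\le\lambda\sqrt{\Gamma_0(n)/m}$, where
$$\Gamma_0(n)=(4n+2)\log_2(d+2)\log(m+1).$$
Their Theorem 2 fixes a margin $\rho$ and $K$ families of trees. With high probability, every convex combination $f=\sum_t\alpha_th_t$ of trees $h_t\in\mathcal H_{n_t,\lambda_t,q_t}$ from these families satisfies
$$R(f)\le\widehat R_{S,\rho}(f)+\frac4\rho\sum_t\alpha_t\lambda_t\sqrt{\frac{\Gamma_0(n_t)}m}+\widetilde O\Big(\sqrt{\frac{\log K}{\rho^2m}}\Big).\tag{1}$$

## 3 Learning Guarantees

Let $s=\min\{n,d\}$, $\theta=1-2/q$ and $\theta_+=\max\{\theta,0\}$. With the convention $1/0=\infty$, define
$$\beta=\log\frac{ed}s+\min\{q,\log s\},\qquad \kappa(n,q)=s\Big(\frac ns\Big)^{\theta_+}\beta,\qquad \omega(n,q)=\log\Big(e+\frac{\min\{\log n,1/|\theta|\}}{\log 2d}\Big).$$
The factor $\omega$ matters only near $q=2$, since $1\le\omega\le\log(e+2/|\theta|)$.

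**Theorem 1.** *For all $d\ge1$, $1\le n\le m$, $\lambda>0$ and $q\in[1,\infty]$,*
$$\sup_{S\in(\mathbb R^d)^m}\widehat{\mathfrak R}_S(\mathcal H_{n,\lambda,q})\;\asymp\;\lambda\sqrt{\omega(n,q)}\;\min\left\{\sqrt{\frac{\kappa(n,q)}m},\ \Big(\frac sn\Big)^{1/\max\{q,2\}}\right\}.$$

The constants do not depend on $q$. The first term of the minimum is the smaller one when $m\ge n\log(ed)$. For $n>m$ the complexity equals that for $n=m$, because a tree can be pruned to at most $m$ leaves without changing its values on $S$.

The proof is in Appendix A.1. Its main step treats together all leaves whose ranks, in order of weight, lie within a factor of about $\sqrt d$. The splits that separate these leaves from one another are cheap to describe. Once those splits are fixed, the leaves vary inside disjoint regions.

For classification, the case $q=2$ admits a further gain. Define
$$\omega^*(n)=\log\Big(e+\frac{\min\{\log n,\ d\log\log(16n)\}}{\log 2d}\Big),\qquad
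\Gamma(n,q)=\begin{cases}\kappa(n,q)\,\omega(n,q),&q\ne2,\\ \kappa(n,2)\,\omega^*(n),&q=2.\end{cases}$$

**Theorem 2.** *For every $\mathcal D$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ over $S\sim\mathcal D^m$. For all $\rho>0$ and all finite sums $f=\sum_t\alpha_th_t$ with $\alpha_t\in\mathbb R$ and $h_t\in\mathcal H_{n_t,\lambda_t,q_t}$,*
$$R(f)\le\widehat R_{S,\rho}(f)+\frac C\rho\sum_t|\alpha_t|\lambda_t\sqrt{\frac{\Gamma(n_t,q_t)}m}+\frac C{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$
*The parameters $n_t,\lambda_t,q_t$ are arbitrary and may depend on $S$.*

The proof is in Appendix A.2. Table 1 compares the coefficients.

**Table 1:** Orders of magnitude for $n\ge d$ and fixed $q$. The earlier coefficient $\Gamma_0$ has order $n\log(2d)\log(2m)$ in every row.

| Norm | $\kappa\omega$ (Theorem 1) | $\Gamma$ (Theorems 2 and 3) |
|---|---|---|
| $1\le q<2$ | $d$ | $d$ |
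| $q=2$ | $d\log\big(e+\frac{\log n}{\log 2d}\big)$ | $d\,\omega^*(n)$ |
| $2<q<\infty$ | $n^{1-2/q}d^{2/q}$ | $n^{1-2/q}d^{2/q}$ |
| $q=\infty$ | $n\log 2d$ | $n\log 2d$ |

Since $\mathcal H_{n,\lambda,q}\subseteq\mathcal H_{n,\lambda,\infty}$, Theorem 1 implies $\Gamma\le\kappa\omega\lesssim n\log2d$. Up to an absolute constant, Theorem 2 therefore improves on (1) for all parameter values. It also has no term that depends on the number of families. The next result shows that the coefficient cannot be reduced further.

**Theorem 3.** *For each $q\in[1,\infty]$ there is $c_q>0$ with the following property. For all $d\ge2$, $n\ge1$ and $\lambda>0$, there are $\rho\in(0,\lambda)$ and a distribution $\mathcal D$ such that, for every $m\ge1$,*
$$\mathbb E_S\sup_{f\in\operatorname{conv}(\mathcal H_{n,\lambda,q})}\big[R(f)-\widehat R_{S,\rho}(f)\big]\ge c_q\min\Big\{1,\ \frac\lambda\rho\sqrt{\frac{\Gamma(n,q)}m}\Big\}.$$

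The proof is in Appendix A.3. Thus $\Gamma$ is, up to a factor depending only on $q$, the least coefficient for which the expected gap is at most $(\lambda/\rho)\sqrt{\Gamma/m}$ for all $\mathcal D$, $\rho$ and $m$. Theorem 3 does not assert that the bound is attained at every margin.

For $q=2$ and fixed $d\ge2$, the coefficient $\kappa\omega$ grows as $\log\log n$ and $\Gamma$ grows as $\log\log\log n$. The classical bound of Koltchinskii and Panchenko [2002] is therefore of suboptimal order for these trees, even when their exact worst-case Rademacher complexity is used.

Theorem 1 also yields fast rates. At zero empirical margin loss, the leading term in the margin bound of Srebro et al. [2010] is of order $\rho^{-2}\log^3m\,(\sup_S\widehat{\mathfrak R}_S)^2$. For $\operatorname{conv}(\mathcal H_{n,\lambda,q})$ this is $O(\lambda^2\kappa\omega\log^3m/(\rho^2m))$.

## 4 Algorithm

The RGB algorithm of Cortes et al. [2019] minimizes a convex surrogate loss $\Phi$ plus the complexity term of (1). Theorem 2 supports the objective
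$$\frac1m\sum_{i=1}^m\Phi\Big(y_i,\sum_t\alpha_th_t(x_i)\Big)+\eta\sum_t|\alpha_t|\,\Omega(h_t),\qquad \Omega(h)=\inf_{q\in[1,\infty]}\|\mathbf w\|_q\sqrt{\frac{\Gamma(n,q)}m},$$
where $n$ and $\mathbf w$ are the size and the leaf vector of $h$, and $\eta>0$ is a parameter. The infimum is allowed because each $q_t$ may be chosen after seeing the data. No grid of families has to be fixed in advance. We do not evaluate this objective experimentally.

## 5 Conclusion

We found the order of the worst-case Rademacher complexity of norm-constrained regression trees and the optimal coefficient in their margin bound. Once a tree has $d$ nodes, further growth is free for $q<2$, almost free for $q=2$, and polynomially costly for $q>2$. We have not optimized the absolute constants. The exact size of the gap at each individual margin remains open.

## A Appendix

We use symmetrization, the contraction lemma, McDiarmid's inequality and the sub-Gaussian maximal inequality in their standard forms [Boucheron et al., 2013]. We also use $\log(exy)\le\log(ex)\log(ey)$ for $x,y\ge1$.

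A *$\Delta$-cover* is a cover of radius $\Delta$ in Hamming distance. Dudley's entropy bound in tail form [Vershynin, 2018, Theorem 8.1.6] gives the following statement.

**(D)** Let $\mathcal G\subseteq\{-1,0,1\}^m$ consist of vectors with at most $M$ nonzero entries, and let $E\ge1$. Suppose that for all $0<\Delta\le M$ it has a $\Delta$-cover in $\{-1,0,1\}^m$ of log-size at most $E\log(eM/\Delta)$. Then, for $t\ge0$,
$$\Pr\Big[\max_{g\in\mathcal G}\langle\sigma,g\rangle>C\sqrt{M(E+t)}\Big]\le e^{-t}.$$
Indeed, Hamming distance $\Delta$ implies Euclidean distance at most $2\sqrt\Delta$, so the entropy integral is $O(\sqrt{ME})$.

### A.1 Proof of Theorem 1

By homogeneity we take $\lambda=1$.

#### Upper bound

Fix $S$. For a box $l$, put $\sigma(l)=\sum_{i:x_i\in l}\sigma_i$. A leaf is *nonempty* if it contains a sample point.

Call a family of maps from a finite set $U$ to $[N]$ *rigid* if the following holds for every $U'\subseteq U$: two members that take each value equally often on $U'$ agree on $U'$. A *template* is a tree whose shape and split coordinates are fixed and whose thresholds are free.

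For a fixed template, the maps sending $i$ to the leaf of $x_i$ form a rigid family. The leaf counts determine how many points go left at the root. Since the possible left sets are nested, this number determines the set. The same argument then applies to both subtrees.

The next lemma uses the random extraction argument of Dudley [1978].

**Lemma 4.** *If $|U|\le M$ and $0<\Delta\le M$, a rigid family of maps $U\to[N]$ has a $\Delta$-cover of log-size at most $CN\log(eM/\Delta)$.*

*Proof.* Take a maximal subfamily with pairwise distances greater than $\Delta$, and suppose that it has $J\ge2$ members. Draw $u=\lceil2(M/\Delta)\log J\rceil$ independent uniform points of $U$. A given pair agrees on all of them with probability at most $J^{-2}$. Hence some set of at most $u$ points distinguishes all pairs. By rigidity,
$$J\le\binom{u+N}N\le\big(e(1+u/N)\big)^N.$$
With $z=(\log J)/N$, this gives $z\le1+\log(2M/\Delta)+\log(1+z)$, and so $z\lesssim\log(eM/\Delta)$. ∎

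Let $A'$ be a set of leaves of a tree. Its *skeleton* is obtained by deleting all subtrees with no leaf in $A'$ and then suppressing the nodes left with one child. The skeleton is a tree with $|A'|$ leaves. Each $l\in A'$ corresponds to a leaf $l^+\supseteq l$ of the skeleton, and the boxes $l^+$ partition $\mathbb R^d$.

**Lemma 5.** *There is a random variable $Z=Z(\sigma)\ge0$ with $\mathbb EZ\le C$ such that the following hold for every $\sigma$ and every tree.*

*(i) If the tree has at most $n$ internal nodes, $n\ge1$, and $A$ is a set of leaves, then*
$$\Big(\sum_{l\in A}|\sigma(l)|\Big)^2\le Z^2\,mn\log\Big(e+\frac{|A|d}n\Big).$$

*(ii) Let $\emptyset\ne A\subseteq A'$ be sets of nonempty leaves. Let $\mu$ and $\mu^+$ be the fractions of the sample in $\bigcup_{l\in A}l$ and $\bigcup_{l\in A}l^+$, where $l^+$ refers to the skeleton of $A'$. Then*
$$\Big(\sum_{l\in A}|\sigma(l)|\Big)^2\le Z^2\,m\mu\Big[|A'|\log\frac{ed}\mu+d|A|\log\frac{e\mu^+}\mu\Big].$$

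*Proof.* In both parts it suffices to bound $\langle\sigma,g\rangle$ for the functions $g=\sum_{l\in A}\pm1_l$.

(i) Fix $n$ and $k=|A|\le n+1$. The paths from the root to $A$ consist of the nodes of the skeleton of $A$ and a possibly empty chain of other nodes above each of them. There are $2k-1$ chains. An input that leaves a chain receives the value $0$. In each chain we may therefore keep only the tightest test for each coordinate and side, and put these tests in a fixed order.

The resulting tree computes $g$ and has at most $n+1$ leaves. Its template and leaf values are determined by two choices. The first is the signed skeleton template, with at most $(8d)^k$ possibilities. The second is a set of at most $n$ triples (chain, coordinate, side), with at most $\binom{4kd+n}n$ possibilities. By concavity and $k\le2n$,
$$k\log(8d)\le3k\log(1+d)\le6n\log\big(1+kd/(2n)\big).$$
Applying Lemma 4 to each template shows that (D) holds with $M=m$ and $E=Cn\log(e+kd/n)$.

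(ii) Fix $k=|A|$, $k'=|A'|$ and integers $a\ge b\ge0$ with $\mu\in(2^{-a-1},2^{-a}]$ and $\mu^+\in(2^{-b-1},2^{-b}]$. Put $M=2^{-a}m$ and $M^+=2^{-b}m$. For $\Delta\le M$, we build a cover in three steps.

First, choose the template of the skeleton of $A'$, the subset $A$ and the signs. There are at most $(12d)^{k'}$ choices.

Second, let $\varphi:[m]\to A'$ be the leaf map of the skeleton. Choose $\varphi'$ within distance $\Delta/2$ of $\varphi$ from the cover of Lemma 4, whose log-size is at most $Ck'\log(2em/\Delta)$. The set $U=\varphi'^{-1}(A)$ then has at most $2M^+$ elements.

Third, define $g'(i)=\pm1_{\varphi'(i)}(x_i)$ for $i\in U$, with the sign of the leaf $\varphi'(i)$, and put $g'(i)=0$ otherwise. Since $l\subseteq l^+$, the vectors $g$ and $g'$ agree wherever $\varphi$ and $\varphi'$ agree. Every box is the last leaf of one fixed path template with $2d$ tests. Run a separate copy of this template on each of the fixed sets $\varphi'^{-1}(l)$, $l\in A$. This gives a rigid family on $U$ with $(2d+1)k$ values, and $g'$ is a fixed pointwise function of one of its members. By Lemma 4, the possible $g'$ have a $\Delta/2$-cover of log-size at most $Cdk\log(4eM^+/\Delta)$.

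Adding the three log-sizes shows that (D) holds with
$$E=C\big[k'\log(ed\,2^a)+dk\log(e\,2^{a-b})\big].$$

Finally, apply (D) with $t+3n$ in place of $t$ in part (i), and with $t+3(k'+a)$ in part (ii). The added terms are $O(E)$. The failure probabilities, summed over all $(n,k)$ and $(k,k',a,b)$, total at most $e^{-t}$. The least admissible $Z$ therefore satisfies $\Pr[Z>C\sqrt{1+t}]\le e^{-t}$. ∎

From now on, rank the nonempty leaves of a tree so that $|w_1|\ge|w_2|\ge\cdots$, padding this sequence with zeros. For $i\ge0$, let the *block* $A_i$ consist of the leaves with rank in $[2^i,2^{i+1})$. Put
$$b_i=2^{-i/2}\sum_{l\in A_i}|\sigma(l)|,\qquad c_i=2^{i/q}|w_{2^i}|.$$
Since the weights are sorted,
$$\sum_{l\in A_i}|w_l\,\sigma(l)|\le2^{i\theta/2}c_ib_i,\qquad \|c\|_q\le2\|\mathbf w\|_q.\tag{2}$$

**Lemma 6.** *For every tree and every set $I$ of at most $J$ consecutive indices,*
$$\sum_{i\in I}b_i^2\lesssim Z^2\,md\,\log\Big(e+\frac J{\log2d}\Big).$$

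*Proof.* Let $p=\lceil\frac12\log_2(2d)\rceil$. Split $I$ into at most $\lceil J/p\rceil$ windows of at most $p$ consecutive indices, and ignore empty blocks.

Fix a window $W$ and let $A'=\bigcup_{i\in W}A_i$. Then $|A'|\le2^{p+i}$ for all $i\in W$. Lemma 5(ii) with $A=A_i$ gives
$$b_i^2\le Z^2m\,\mu_i\Big[2^p\log\frac{ed}{\mu_i}+d\log\frac{e\mu_i^+}{\mu_i}\Big].$$
All blocks in $W$ use the same skeleton, so $\sum_{i\in W}\mu_i^+\le1$. With $\mu_W=\sum_{i\in W}\mu_i$, the log-sum inequality yields
$$\sum_{i\in W}b_i^2\le Z^2m\,\mu_W\Big[2^p\log\frac{edp}{\mu_W}+d\log\frac e{\mu_W}\Big]\lesssim Z^2md\,\mu_W\log\frac e{\mu_W},$$
because $2^p\log(edp)\lesssim d$. Since $\sum_W\mu_W\le1$, concavity gives $\sum_W\mu_W\log(e/\mu_W)\le\log(e\lceil J/p\rceil)$. ∎

Taking expectations in the next lemma proves the upper bound of Theorem 1.

**Lemma 7.** *For all $n$, $q$ and $h\in\mathcal H_{n,1,q}$, we have $\langle\sigma,h\rangle\lesssim Z\sqrt{m\kappa\omega}$. If $n\le m$, we also have $\langle\sigma,h\rangle\lesssim(1+Z)\,m\sqrt\omega\,(s/n)^{1/\max\{q,2\}}$.*

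*Proof.* Let $k_0=n/s$. The *head* consists of the blocks with $2^i<k_0$. The *tail* consists of the other leaves, all of rank at least $k_0$.

*The head.* It is empty unless $n>d=s$. Let $J=\lceil\min\{\log_2n,1/|\theta|\}\rceil$. Split the head indices into consecutive intervals $I_0,I_1,\dots$ of length $J$, the last possibly shorter. Start from the smallest index if $\theta\le0$, and from the largest if $\theta>0$.

If there is more than one interval, then $J\ge1/|\theta|$. In all cases, therefore, $2^{i\theta/2}\le k_0^{\theta_+/2}2^{-j/2}$ for $i\in I_j$. The restriction of $c$ to $I_j$ has Euclidean norm at most $J^{\theta_+/2}\|c\|_q\lesssim1$, since $J\le2/|\theta|$. By (2), the Cauchy–Schwarz inequality and Lemma 6, the head contributes at most
$$CZ\sqrt{md\,k_0^{\theta_+}\,\omega}.$$
This is within both claimed bounds: $dk_0^{\theta_+}\le\kappa$, and $dk_0^{\theta_+}=n(s/n)^{2/\max\{q,2\}}$.

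*The tail.* We have $|w_k|\le k^{-1/q}$, so the tail contributes at most $mk_0^{-1/q}$. This proves the second claim.

For the first claim, put into group $j\ge0$ the tail leaves with rank in $[k_0e^{qj},k_0e^{q(j+1)})$. If $q=\infty$, use a single group $j=0$. The weights in group $j$ are at most $k_0^{-1/q}e^{-j}$ in absolute value. The group has $k\le\min\{k_0e^{q(j+1)},2n\}$ leaves, so $\log(e+kd/n)\lesssim(j+1)\beta$. By Lemma 5(i), the tail contributes at most
$$CZk_0^{-1/q}\sqrt{mn\beta}\,\sum_{j\ge0}e^{-j}\sqrt{j+1}\lesssim Z\sqrt{m\,s\,k_0^{\theta}\beta}\le Z\sqrt{m\kappa}.\qquad∎$$

#### Lower bound

A class *shatters* $z_1,\dots,z_P$ *with margin* $\rho$ if, for each sign vector $\tau$, some member $f$ satisfies $\tau_if(z_i)\ge\rho$ for all $i$.

**Lemma 8.** *For all $n,d,q$, the class $\operatorname{conv}(\mathcal H_{n,1,q})$ shatters some $P$ points with a margin $\rho$ such that $P\rho^2\gtrsim\kappa$ and $\rho\gtrsim(s/n)^{1/\max\{q,2\}}$.*

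*Proof.* Take positive integers $u\le d$ and $k$ with $k(u+1)\le n+1$, and let $b=\lfloor\log_2(1+d/u)\rfloor\gtrsim\log(ed/u)$. Assign a coordinate to each pair $(j,E)$ with $j\in[u]$ and $\emptyset\ne E\subseteq[b]$. There are at most $d$ such pairs.

A cluster consists of $ub$ points $(j,i)\in[u]\times[b]$. The point $(j,i)$ has coordinate $(j,E)$ equal to $1$ when $i\in E$, and all other coordinates equal to $0$. One test removes any chosen subset of the points with a given $j$. So any subset of the cluster is cut out by at most $u$ tests.

Take $k$ translates of the cluster that are separated along the first coordinate, giving $P=kub$ points. For any subset $Y$ of them, a tree in $\mathcal H_{n,1,q}$ equals $k^{-1/q}1_Y$ on these points. Averaging $k^{-1/q}1_Y$ and $-k^{-1/q}1_{Y^c}$ gives the margin $\rho=k^{-1/q}/2$.

For $q\le2$, take $k=1$ and $u=s$, and note that $\beta\le3\log(ed/s)$.

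For $q>2$, take $u=\max\{1,\lceil se^{-q}\rceil\}$ and $k=\lfloor(n+1)/(u+1)\rfloor$. Then $b\gtrsim\beta$ and $n/(4u)\le k\le n/u\le e^qn/s$. Hence $P\gtrsim n\beta$ and $\rho\gtrsim(s/n)^{1/q}$, which gives $P\rho^2\gtrsim\kappa$. ∎

The factor $\omega$ comes from collecting large deviations at many scales, as in the one-dimensional work of Qian [1998] and Lewko and Lewko [2015]. We do this in many coordinate planes at once. Placing points in orthogonal planes, so that one box makes a separate choice in each, is a known device; see, for example, Giannopoulos et al. [2011].

Let $\mathcal T$ be the set of trees of any size with $\|\mathbf w\|_2\le1$.

**Lemma 9.** *Let $d\ge1$, and let $L$ be a power of two larger than an absolute constant. There are a power of two $B$ with $\max\{d,L\}\le B\le(2d)^{2L^2}$, a list $z_1,\dots,z_B\in\mathbb R^d$, and functions $F_\sigma\in\operatorname{conv}(\mathcal T)$ for $\sigma\in\{\pm1\}^B$, such that $F_{-\sigma}=-F_\sigma$ and*
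$$\mathbb E\big[\sigma_iF_\sigma(z_i)\big]\ge\nu:=\frac18\sqrt{\frac{d\log L}B}\qquad\text{for every }i.$$

*Proof.* Let $u>d/4$ be the largest power of two not exceeding $\max\{1,d/2\}$. We define $Q=uL$ *atoms*, in $u$ groups of $L$. For $d\ge2$, atom $a\in[L]$ of group $g\in[u]$ has coordinates $2g-1$ and $2g$ equal to $a$ and $L+1-a$, and all others equal to $0$. For $d=1$, the atoms are $1,\dots,L$.

For any choice of one atom $a_g$ from each group, some tree puts exactly the chosen atoms into one leaf and every other atom into a leaf of its own. For $d=1$ this is clear. For $d\ge2$, apply the tests $[x]_{2g-1}\le a_g+\frac12$ and $[x]_{2g}\le L+\frac32-a_g$ in turn, and split the rejected sets into single atoms. All thresholds can be taken to be half-integers.

The list consists of the points $\sum_{j=1}^L(4L)^{1-j}v_j$, where $v_1,\dots,v_L$ range over the atoms, each point repeated $L^2$ times. Thus $B=Q^LL^2$, which lies in the stated range. A *cell of level $j$* is obtained by fixing $v_1,\dots,v_j$, and has $B_j=B/Q^j\ge L^2$ points. Since $\sum_{j\ge2}(4L)^{1-j}L<\frac12$, a rescaled and translated copy of the tree above treats the $Q$ subcells of any cell as atoms.

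We grow a tree $h_\sigma$. Initially the cell of level $0$ is active. For $j=1,\dots,L$, do the following in each active cell of level $j-1$:

1. In each group, select the subcell with the largest sum of signs, breaking ties uniformly at random.
2. Put the $u$ selected subcells into one leaf with value $(LQ^{j-1})^{-1/2}$.
3. Declare the other subcells active.

Cells still active at the end receive the value $0$. Each level contributes at most $1/L$ to $\|\mathbf w\|_2^2$, so $h_\sigma\in\mathcal T$. The fraction of cells of level $j-1$ that are active is exactly $(1-1/L)^{j-1}\ge1/e$.

Fix any cell of level $j-1$, active or not, and a group. Let $Y^*$ be the largest of the $L$ independent subcell sums, and let $t_j=\sqrt{B_j\log L}$. By the Berry–Esseen theorem, each sum is at least $t_j$ with probability at least $\Pr[N(0,1)\ge\sqrt{\log L}]-1/L\ge L^{-2/3}$. For large $L$, it follows that
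$$\mathbb E(t_j-Y^*)_+\le t_je^{-L^{1/3}}+\sqrt{B_j}\le t_j/10.$$
Sum the inequality $Y^*\ge t_j-(t_j-Y^*)_+$ over the active pairs (cell, group), and bound the subtracted terms by their sum over all pairs. The selected subcells of level $j$ then have expected total at least $uQ^{j-1}t_j(\frac1e-\frac1{10})\ge uQ^{j-1}t_j/4$. After multiplication by the leaf value, this is $\sqrt{uB\log L}/(4L)$. Summing over $j$ gives $\mathbb E\langle\sigma,h_\sigma\rangle\ge B\nu$.

The permutations that preserve the hierarchy of cells and groups act transitively on the list. They preserve the joint law of the signs and the values of $h_\sigma$. Hence $\mathbb E[\sigma_ih_\sigma(z_i)]\ge\nu$ for each $i$. Let $\bar h_\sigma$ be the average of $h_\sigma$ over the tie-breaking, and take $F_\sigma=(\bar h_\sigma-\bar h_{-\sigma})/2$. ∎

We now finish the proof of Theorem 1. Given $P\le m$ points $z_i$, form $S$ by repeating each $\lfloor m/P\rfloor$ times and adding arbitrary further points. Then, for independent uniform signs $\tau_i$,
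$$m\,\widehat{\mathfrak R}_S(\mathcal H)\gtrsim\sqrt{m/P}\;\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^P\tau_ih(z_i).\tag{3}$$
To see this, write the sum of the signs at $z_i$ as $\tau_i|W_i|$, with $\tau_i$ independent of $|W_i|$. Apply Jensen's inequality to the $|W_i|$ and to the signs of the extra points, and use $\mathbb E|W_i|\gtrsim\sqrt{m/P}$. The supremum in (3) is unchanged if $\mathcal H$ is replaced by its convex hull.

Applying (3) to $\min\{P,m\}$ of the points of Lemma 8 gives $\widehat{\mathfrak R}_S\gtrsim\rho\min\{1,\sqrt{P/m}\}$. This proves the lower bound when $X=\min\{\log n,1/|\theta|\}/\log2d$ is at most an absolute constant, because then $\omega\lesssim1$.

Otherwise, apply Lemma 9 with $L$ the largest power of two not exceeding $\sqrt{X/2}$. Then $\log L\gtrsim\omega$, $d\le B\le n$ and $B^{|\theta|}\le e$. Also $q\le4$, so $\kappa\le5dn^{\theta_+}$.

Take $k$ separated translates of the list, with $k=1$ if $q\le2$ and $k=\lfloor n/B\rfloor$ if $q>2$. This uses $kB\le n\le m$ points, and $k^\theta\gtrsim n^{\theta_+}$. On each translate, a tree in $\mathcal T$ can be pruned to at most $B$ leaves, after which its $q$-norm is at most $B^{|\theta|/2}\le\sqrt e$. Joining $k$ such trees gives a member of $\mathcal H_{n,\sqrt e\,k^{1/q},q}$. By (3),
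$$m\,\widehat{\mathfrak R}_S(\mathcal H_{n,1,q})\gtrsim\sqrt{\frac m{kB}}\;k^{-1/q}\,kB\nu\gtrsim\sqrt{m\,k^\theta d\log L}\gtrsim\sqrt{m\kappa\omega}.\qquad∎$$

### A.2 Proof of Theorem 2

For $\Lambda\ge1$, let $\mathcal F_\Lambda$ be the convex hull of the union, over all $n$ and $q$, of the families $\mathcal H_{n,\lambda,q}$ with $\lambda=\Lambda/\sqrt{\Gamma(n,q)}$. Note that $\lambda\le\Lambda$. We will show that
$$\mathbb E\sup_{f\in\mathcal F_\Lambda}\big[R(f)-\widehat R_{S,1}(f)\big]\lesssim\Lambda/\sqrt m.\tag{4}$$

This implies the theorem. Apply McDiarmid's inequality to the supremum for each $\Lambda=2^j$, $j\ge0$, with failure probability $\delta2^{-j-1}$. The deviation is at most $\Lambda/\sqrt m+\sqrt{\log(1/\delta)/(2m)}$. Given $f$ and $\rho$, take the least such $\Lambda$ with $\Lambda\ge\rho^{-1}\sum_t|\alpha_t|\lambda_t\sqrt{\Gamma(n_t,q_t)}$. Then $f/\rho\in\mathcal F_\Lambda$, and the bound follows.

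**Step 1: removing small leaves.** In each generating tree with $q=2$, replace by $0$ every leaf value of absolute value at most $\frac14$. Leave the other generating trees unchanged, and let $\mathcal F'$ be the resulting convex hull. Each $f\in\mathcal F_\Lambda$ is uniformly within $\frac14$ of some $f'\in\mathcal F'$.

Let $\phi$ equal $1$ on $(-\infty,\frac14]$, equal $0$ on $[\frac34,\infty)$, and be linear in between. Then $1\{yf\le0\}\le\phi(yf')\le1\{yf\le1\}$. By symmetrization, it suffices to prove, for every fixed sample, that
$$\mathbb E_\sigma\sup_{f\in\mathcal F'}\sum_i\sigma_i\phi\big(y_if(x_i)\big)\lesssim\Lambda\sqrt m.\tag{5}$$
Replacing each coordinate by its normalized rank, with ties broken by index, preserves every available split. We may therefore assume that each coordinate takes each of the values $0,\frac1m,\dots,\frac{m-1}m$ once. We identify functions with their vectors of values on the sample.

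**Step 2: a subspace that approximates all boxes.** We use the dyadic decomposition familiar from discrepancy theory [Beck, 1981]. Let $g\ge1$ be an integer with $N=2^g\le2m$, and put $G=(2g)^{d+1}$. A *dyadic box* is a product of dyadic subintervals of $[0,1)$ of length at least $1/N$. Call any box *light* if it contains at most $Gm/N$ sample points.

Each point lies in $(g+1)^d\le(2g)^d$ dyadic boxes. Hence at most $N/(2g)$ dyadic boxes are not light. Let $V_g\subseteq\mathbb R^m$ be the span of their indicators.

Round the sides of an arbitrary box inward to multiples of $1/N$. The rounded box is a disjoint union of at most $(2g)^d$ dyadic boxes. The remainder is a disjoint union of at most $2d$ boxes, each with a side of length at most $1/N$. Each of these contains at most $m/N+1\le3m/N$ points and is light. Thus the indicator of every box is the sum of a $\{0,1\}$-valued vector of $V_g$ and at most $G$ indicators of light boxes.

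If $G\le N$, then Lemma 5(ii), with $A=A'$ a single leaf, shows that every light box $l$ satisfies
$$\sigma(l)^2\lesssim Z^2md\,\frac GN\log\frac{eN}G\lesssim Z^2md\,\frac{G^2}N.\tag{6}$$
Let $V$ be the sum of the spaces $V_g$ with $2^g\le\min\{2m,32\Lambda^2\}$. Then
$$\dim V\le\sum_g2^g/(2g)\lesssim\Lambda^2/\log(2\Lambda).$$

**Step 3: decomposing a tree.** We claim that every $h\in\mathcal F'$ can be written as
$$h=v+h',\qquad v\in V,\qquad\|v\|_\infty\le\Lambda,\qquad\langle\sigma,h'\rangle\le CZ\Lambda\sqrt m\ \text{ for all }\sigma.\tag{7}$$
This property is preserved by convex combinations, so we only consider the generating trees. If $q\ne2$ or $n\le d$, then $\kappa\omega\lesssim\Gamma$, and Lemma 7 gives (7) with $v=0$.

Suppose that $q=2$ and $n>d$. By Step 1, at most $\min\{n+1,m,16\Lambda^2\}$ nonempty leaves have a nonzero value. Let $N=2^g\ge2$ be the least power of two that is at least the number of these leaves. Then $N\le\min\{4n,2m,32\Lambda^2\}$.

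Apply the decomposition of Step 2 to the leaves of rank at most $N/G^4$. Let $v$ be the sum of their components in $V_g$, multiplied by the leaf values. These components have disjoint supports, so $\|v\|_\infty\le\lambda\le\Lambda$. The absolute values of these leaves sum to at most $\lambda\sqrt N/G^2$. If there are any such leaves, then $G\le N$, and by (6) their light boxes contribute to $\langle\sigma,h-v\rangle$ at most
$$C\,\frac{\lambda\sqrt N}{G^2}\cdot G\cdot Z\sqrt{md}\,\frac G{\sqrt N}=CZ\lambda\sqrt{md}.$$

The other nonzero leaves have rank in $(N/G^4,N]$. They lie in $J$ consecutive blocks, where
$$J\le\min\{g+1,\ 4\log_2G+2\}\lesssim\min\{\log n,\ d\log\log(16n)\}.$$
By (2), the Cauchy–Schwarz inequality and Lemma 6, they contribute at most $CZ\lambda\sqrt{md\,\omega^*(n)}$. Since $d\,\omega^*(n)\le\Gamma(n,2)$, this proves (7).

**Step 4: a net in the subspace.** The Euclidean ball of radius $\Lambda\sqrt m$ in $V$ has a $\sqrt m$-net $\mathcal N$ with $\log|\mathcal N|\le\dim V\cdot\log(3\Lambda)\lesssim\Lambda^2$. Let $\mathcal W$ be the set of sums of a vector $h'$ as in (7) and a vector of $V$ of norm at most $\sqrt m$. Then $\mathcal F'\subseteq\mathcal N+\mathcal W$, and
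$$\mathbb E\sup_{\psi\in\mathcal W}\langle\sigma,\psi\rangle\lesssim\Lambda\sqrt m+\sqrt{m\dim V}\lesssim\Lambda\sqrt m.$$
For $v\in\mathcal N$, put $Y_v=\sup_{\psi\in\mathcal W}\sum_i\sigma_i\phi(y_i(v_i+\psi_i))$. The contraction lemma gives $\mathbb EY_v\lesssim\Lambda\sqrt m$. Changing one sign changes $Y_v$ by at most $2$, so $Y_v-\mathbb EY_v$ is sub-Gaussian with variance proxy $m$. Hence
$$\mathbb E\max_{v\in\mathcal N}Y_v\lesssim\Lambda\sqrt m+\sqrt{m\log|\mathcal N|}\lesssim\Lambda\sqrt m,$$
which proves (5). ∎

### A.3 Proof of Theorem 3

Again take $\lambda=1$. The main step is the following strengthening of Lemma 8 for $q=2$.

**Lemma 10.** *For $d\ge2$, the class $\operatorname{conv}(\mathcal H_{n,1,2})$ shatters some $P$ points with a margin $\rho$ such that $P\rho^2\gtrsim\Gamma(n,2)$.*

*Proof.* Let $X=\min\{\log n,d\log\log(16n)\}/\log2d$. If $X$ is at most an absolute constant, Lemma 8 suffices. Otherwise $n\ge d$, and so $\kappa(n,2)\le3d$. Let $L$ be the largest power of two not exceeding $X^{1/10}$. Then $d\log L\gtrsim\Gamma(n,2)$.

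We use Lemma 9 with this $L$, in a dimension $d'\in[d/3,d]$ chosen below. Let $B$, $\nu$ and $F$ be as in that lemma. Index its list by the field $\mathbb F$ with $B$ elements, and identify $\mathbb F$ with $\{0,\dots,B-1\}$ when real coordinates are needed.

We first construct a vector space $Y$ over $\mathbb F$ with $M\le n$ elements, a map of $Y$ into $\mathbb R^d$, and $N\ge B^2$ pairwise non-parallel directions in $Y$, with two properties.

(a) For each direction, some tree separates all the lines in that direction from one another.

(b) Each of these lines can be matched with the list $z_1,\dots,z_B$ so that every tree partition of the list is a tree partition of the line.

*Case 1: $\log\log(16n)\ge\sqrt X\log2d$.* Take $N=B^2$, $Y=\mathbb F^N$ and the coordinate directions. The first two coordinates of the image of $y$ are the real numbers $\sum_jy_jB^{-j}$ and $\sum_jy_jB^{j-N-1}$. This is the classical digit-reversal point set. Rectangles of many aspect ratios play a similar role in Chen et al. [2009] and Pach and Tardos [2013].

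Splits on the first coordinate determine $y_1,\dots,y_{j-1}$, and splits on the second determine $y_{j+1},\dots,y_N$. This gives (a) for direction $j$. If $d\ge3$, take $d'=d-2$ and let the remaining coordinates be $z_{y_1+\dots+y_N}$, which gives (b). If $d=2$, take $d'=1$. The first coordinate is injective on each line, so matching the line and the list in sorted order gives (b).

For large $X$ we have $M\le n$, because
$$\log\log M\le3\log B\le6L^2\log2d\le\tfrac12\log\log(16n)\le\log\log n.$$

*Case 2: $\log\log(16n)<\sqrt X\log2d$.* The definition of $X$ then gives $d>\sqrt X$. Take $d'=\lfloor d/2\rfloor$, $t=12L^2$, and a set $E\subseteq\mathbb F$ of size $\lfloor\sqrt d/2\rfloor$. For large $X$ we have $t\le\sqrt d$ and $|E|\ge(2d)^{1/3}$.

Let $Y=\mathbb F^{t+1}$, with the directions $(1,a_1,\dots,a_t)$ for $a_j\in E$. Their number is $N=|E|^t\ge(2d)^{4L^2}\ge B^2$. The image of $y=(y_0,\dots,y_t)$ consists of $z_{y_0}$, the $t|E|\le d/2$ field elements $y_j-ay_0$ with $j\in[t]$ and $a\in E$, and zeros in any remaining coordinates.

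The lines in a given direction are the level sets of $(y_j-a_jy_0)_{j\in[t]}$, which gives (a). On each line, $y_0$ takes every value once, which gives (b). Finally, $M=B^{t+1}\le(2d)^{26L^4}\le(2d)^X\le n$.

*Averaging over the directions.* Given $\sigma\in\{\pm1\}^Y$ and a direction, apply the function $\sqrt{B/M}\,F_{\sigma|\ell}$ on each of the $M/B$ lines $\ell$ in that direction. By (a) and (b), the result is a convex combination of trees with $\|\mathbf w\|_2\le1$. These trees can be pruned to at most $M\le n$ leaves. Let $f_\sigma\in\operatorname{conv}(\mathcal H_{n,1,2})$ be the average over all $N$ directions. Then
$$\sigma_yf_\sigma(y)=\sqrt{\frac BM}\cdot\frac1N\sum_{\ell\ni y}\sigma_yF_{\sigma|\ell}(y).$$

Let $\sigma$ be uniform. Since $F$ is odd in $\sigma$, the term for $\ell$ depends only on the products $\sigma_y\sigma_{y'}$ with $y'\in\ell\setminus\{y\}$. The $N$ lines meet only at $y$, so the terms are independent. They lie in $[-1,1]$ and have mean at least $\nu$. Put $\rho=\frac\nu2\sqrt{B/M}$. By Chebyshev's inequality,
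$$\Pr[\sigma_yf_\sigma(y)<\rho]\le\frac4{N\nu^2}\le\frac{256}B\le\frac1{200}.$$
So for at least $2^{M-1}$ sign vectors, the set of points with margin below $\rho$ has size at most $M/100$.

*Extracting a shattered set.* We finish with a counting argument in the style of Elton [1983]. There are at most $2^{0.09M}$ sets of size at most $M/100$. Hence one such set $Y_0$ occurs for at least $2^{0.91M-1}$ sign vectors. These vectors have at least $2^{0.9M-1}$ distinct restrictions to $Y\setminus Y_0$, each realized with margin $\rho$. This number exceeds $2^{0.47M}\ge\sum_{i\le M/10}\binom Mi$. By the Sauer–Shelah lemma, the restrictions realize all sign patterns on some set of $P>M/10$ points. Therefore $P\rho^2\ge B\nu^2/40\gtrsim d\log L\gtrsim\Gamma(n,2)$. ∎

We now prove Theorem 3. Use Lemma 10 if $q=2$. If $q\ne2$, use Lemma 8 together with $\omega\le\log(e+2/|\theta|)$. After halving the margin, we obtain $\rho\in(0,1)$ and $P$ points that are shattered with margin $2\rho$, where $P\rho^2\ge c'_q\,\Gamma(n,q)$ and $c'_q>0$ depends only on $q$.

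Let $\mathcal D$ draw $x$ uniformly from these points and $y$ as an independent uniform sign. Then $R(f)\ge\frac12$ for every $f$. Let $W_j$ be the sum of the sample labels at the $j$-th point. Choose $f$ that agrees with the sign of each $W_j$ with margin $2\rho$, breaking ties arbitrarily. Then
$$\widehat R_{S,\rho}(f)=\frac12-\frac1{2m}\sum_{j=1}^P|W_j|.$$
With $a=m/P$, we have $\mathbb EW_j^2=a$ and $\mathbb EW_j^4\le a+3a^2$. Hölder's inequality gives
$$\mathbb E|W_j|\ge\frac{(\mathbb EW_j^2)^{3/2}}{(\mathbb EW_j^4)^{1/2}}\ge\frac12\min\{a,\sqrt a\}.$$
The expected gap is therefore at least $\frac14\min\{1,\sqrt{P/m}\}$. Since $P\ge c'_q\,\Gamma(n,q)/\rho^2$, the theorem follows. ∎
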